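# When does the path-dependent planning problem have a minimum entropy solution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Tan, Touzi and Yang identified the minimum entropy solution of the linear quadratic path-dependent mean field planning problem, provided that the Schrödinger bridge is admissible, i.e. has a square integrable density with integrable logarithm. We determine when this proviso can be dropped. An admissible minimizer exists for every reachable target if and only if, for Brownian motion $X$ started from the initial law,
$$\sup_y\ \big(1+|\mathbb E[X_0\,|\,X_1=y]|^2\big)\,\big\|\mathrm{Cov}(X_0\,|\,X_1=y)\big\|<\infty .$$
For initial densities proportional to $e^{-|x|^a}$, this means $a\ge4$. We then quantify the failure for general initial laws. In dimension $d\ge2$, no integrability of the bridge beyond $L\log L$ can be guaranteed, even if an arbitrarily small bounded reward reaches the target. On the line, the bridge to a reachable target always has an $L^p$ density for a universal $p>1$, and this can fail for every $p>3/2$.

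## 1 Introduction

The planning problem of P.-L. Lions [8] asks for a terminal reward under which a mean field game (MFG) started from a distribution $\mu_0$ has an equilibrium ending at a prescribed distribution $\mu_1$. We refer to Porretta [11] for the PDE theory. Its relation to the Schrödinger bridge is developed in Chen, Georgiou and Pavon [4] and in Benamou, Carlier, Di Marino and Nenna [2].

Ren, Tan, Touzi and Yang [12] allow the reward to depend on the whole path. In their linear quadratic model, a law is admissible if its density with respect to Wiener measure is square integrable and has an integrable logarithm. They prove that every admissible law with marginals $(\mu_0,\mu_1)$ is an equilibrium for some reward, and they propose to select the one of least entropy. Their Corollary 2.8 identifies this law under the assumption that the Schrödinger bridge is itself admissible. They point out that the admissible class is not closed, and give no criterion for the assumption to hold.

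The purpose of this paper is to find how far that assumption can be removed. Call $\mu_1$ *reachable* if the planning problem has a solution. Theorem 3.1 characterizes, in every dimension, the starting measures for which every reachable target has a minimum entropy solution. When there is no coupling cost, the same condition characterizes those for which every reachable target can be reached by a terminal reward, as in Lions' problem. The condition holds for compactly supported laws and fails for nondegenerate Gaussians. For densities proportional to $e^{-|x|^a}$ it holds exactly when $a\ge4$. It is unchanged if $L^2$ is replaced by $L^q$, $1<q<\infty$.

One may still hope that an admissible $L^q$ law forces the bridge into some $L^p$ with $p>1$. This depends on the dimension. For $d\ge2$, Theorem 4.2 shows that the trivial $L\log L$ bound cannot be improved, even if some competitor has density uniformly close to one. For $d=1$, Theorem 4.3 gives an $L^p$ estimate with no condition on $\mu_0$. The best exponent $p(q)$ satisfies $p(q)-1\sim(q-1)/2$ as $q\downarrow1$. We do not find its exact value for fixed $q$. For $q=2$ it lies between $1.07$ and $3/2$.

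Among all laws of finite entropy, the existence, factorization and stability of the bridge are well understood; see Léonard [7], Nutz [10], and Ghosal, Nutz and Bernton [6]. The kinetic planning results of Bayraktar, Ding and Horikawa [1] are also set in that larger class. The estimates closest to our positive results are the bounds on Schrödinger potentials for sub-Gaussian marginals of Mena and Niles-Weed [9]; see also Garatti, Nenna, Rota Nodari and Tamanini [5]. We use a gradient bound as in [9], and a comparison of rectangles as in [6, Lemma 3.4]. To our knowledge, the characterization and the dependence on dimension are new.

Section 2 recalls the model and reduces it to a static question. Section 3 proves the characterization. Section 4 treats general starting measures.

**Notations.** Let $X$ be the canonical process on $C([0,1],\mathbb R^d)$, $\mathbb P_0$ the Wiener measure with initial law $\mu_0$, and $\mathbf H$ the relative entropy. We write $N$ for a standard Gaussian vector and $g$ for its density, and set
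$$\rho(dx,dy):=\mu_0(dx)\,g(y-x)\,dy,\qquad h:=g*\mu_0,\qquad \rho_y(dx):=\frac{g(y-x)}{h(y)}\,\mu_0(dx).$$
Thus $\rho_y$ is the $\mathbb P_0$-law of $X_0$ given $X_1=y$. Its expectation is denoted by $\mathbb E_y$. For a measure $\sigma\ll\rho$, $\|\sigma\|_q$ is the $L^q(\rho)$ norm of $d\sigma/d\rho$. Constants $c,C>0$ may change from line to line. Results of [12] are numbered as in its arXiv version.

## 2 Entropic planning problem: the linear quadratic setting

### 2.1 Formulation of the problem

Fix $1<q<\infty$. Let $\mathcal P_q(\mu_0)$ consist of the laws $\mathbb P$ equivalent to $\mathbb P_0$, with initial law $\mu_0$, such that
$$\frac{d\mathbb P}{d\mathbb P_0}\in L^q(\mathbb P_0),\qquad \ln\frac{d\mathbb P}{d\mathbb P_0}\in L^1(\mathbb P_0).$$
Let $\mathcal P_q(\mu_0,\mu_1)$ be the subset with terminal law $\mu_1$.

The game in [12] uses $q=2$. Given a reward $\xi$ and a flow of measures $m$, an agent maximizes
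$$\mathbb E^{\mathbb P}\Big[\xi-\int_0^1\Big(\tfrac12|\beta^{\mathbb P}_t|^2+f_t(m_t)\Big)dt\Big]\quad\text{over }\mathbb P\in\mathcal P_2(\mu_0),$$
where $\beta^{\mathbb P}$ is the drift of $X$ under $\mathbb P$. Both $\xi^+$ and $\int_0^1|f_t(m_t)|dt$ are assumed integrable under these laws. An equilibrium is a maximizer with finite value whose marginal flow is $m$. The set of rewards admitting an equilibrium with terminal law $\mu_1$ is denoted by $\mathrm{MFP}(\mu_0,\mu_1)$. By [12, Theorem 2.5], its elements are exactly
$$\xi=\Phi(X_0)+\ln\frac{d\mathbb P}{d\mathbb P_0}+\int_0^1f_t(\mathbb P\circ X_t^{-1})\,dt,\qquad \Phi\in L^1(\mu_0),\quad \mathbb P\in\mathcal P_2(\mu_0,\mu_1),\tag{2.1}$$
and $\mathbb P$ is then an equilibrium. Whatever $f$ is, entropic planning is therefore the case $q=2$ of the problem
$$\inf\big\{\mathbf H(\mathbb P|\mathbb P_0):\ \mathbb P\in\mathcal P_q(\mu_0,\mu_1)\big\}.\tag{2.2}$$

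### 2.2 Reduction to the Schrödinger bridge

Let $\Pi(\mu_0,\mu_1)$ be the set of couplings. Let $\Pi_q=\Pi_q(\mu_0,\mu_1)$ consist of those of the form $\zeta\rho$ with $\zeta\in L^q(\rho)$ and $\ln\zeta\in L^1(\rho)$. A coupling is *factorized* if its $\rho$-density is $e^{\Psi(y)-\Phi(x)}$ for real-valued Borel functions $\Phi,\Psi$. We use two known facts.

**(F1)** ([10, Theorem 2.1], [6, Proposition 2.2].) Suppose that $\mu_1$ is equivalent to Lebesgue measure and that some coupling has finite entropy relative to $\rho$. Then $\mathbf H(\cdot|\rho)$ has a unique minimizer $\pi^*=\zeta^*\rho$ on $\Pi(\mu_0,\mu_1)$, called the *bridge*. It is the unique factorized coupling.

**(F2)** ([6, Theorems 1.3 and 1.4], with quadratic cost.) If $\pi_n\in\Pi(\mu_0,\nu_n)$ and $\pi\in\Pi(\mu_0,\nu)$ are factorized and $\nu_n\to\nu$ weakly, then $\pi_n\to\pi$ weakly.

The hypotheses of (F1) hold whenever $\Pi_q\ne\emptyset$. The "if" part of (i) below is, for $q=2$, Corollary 2.8 of [12].

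**Proposition 2.1.** *The set $\mathcal P_q(\mu_0,\mu_1)$ is nonempty if and only if $\Pi_q$ is. In that case:*

*(i) The infimum (2.2) is attained if and only if $\pi^*\in\Pi_q$.*

*(ii) Let $q=2$ and $f=0$. If $\mathrm{MFP}(\mu_0,\mu_1)$ contains a function of $X_1$, then $\pi^*\in\Pi_2$. The converse holds if the potential $\Phi$ of $\pi^*$ is in $L^1(\mu_0)$.*

*Proof.* By conditional Jensen, the endpoint law of $\mathbb P\in\mathcal P_q(\mu_0,\mu_1)$ belongs to $\Pi_q$ and has no larger entropy. Conversely, $\zeta\rho\in\Pi_q$ lifts to $\zeta(X_0,X_1)\mathbb P_0\in\mathcal P_q(\mu_0,\mu_1)$, with the same entropy. By (F1), to prove (i) it remains to show that a minimizer $\pi=\zeta\rho$ on $\Pi_q$ is factorized. Put
$$\Delta(x,y,x',y'):=\ln\frac{\zeta(x,y)\,\zeta(x',y')}{\zeta(x,y')\,\zeta(x',y)},\qquad \ell:=(\mu_0\otimes\mathrm{Leb})^{\otimes2}.$$
Suppose that $\Delta$ does not vanish $\ell$-a.e. By antisymmetry in $(y,y')$, there is a bounded set $E$ with $\ell(E)>0$ on which $\Delta>0$ and the four values of $|\ln\zeta|$ are at most some $M$. The signed measure
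$$\eta:=\int_E\big(\delta_{(x,y')}+\delta_{(x',y)}-\delta_{(x,y)}-\delta_{(x',y')}\big)\,d\ell$$
has zero marginals and bounded $\rho$-density, and it is carried by $\{|\ln\zeta|\le M\}$. Thus $\pi+t\eta\in\Pi_q$ for small $t$. The derivative of its entropy at $t=0$ is $-\int_E\Delta\,d\ell<0$, a contradiction. Hence $\Delta=0$ a.e., and fixing a typical $(x',y')$ gives the factorization.

Assertion (ii) follows from (2.1) and (F1). ∎

## 3 Entropic planning for all reachable targets

### 3.1 Characterization of the starting measures

Let $\Lambda(y):=\ln\int e^{x\cdot y-|x|^2/2}\mu_0(dx)$, so that $h=ge^\Lambda$. The mean and the covariance matrix of $\rho_y$ are
$$b(y):=\nabla\Lambda(y),\qquad \Sigma(y):=\nabla^2\Lambda(y).$$
Since $\rho_{y+z}$ is proportional to $e^{z\cdot x}\rho_y$, we have
$$\ln\mathbb E_y\big[e^{z\cdot(X_0-b(y))}\big]=\int_0^1z\cdot\big(b(y+sz)-b(y)\big)\,ds.\tag{3.1}$$

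**Theorem 3.1.** *Let $d\ge1$, $1<q<\infty$, and let $\mu_0$ be any probability measure on $\mathbb R^d$. The following are equivalent.*

*(i) The infimum (2.2) is attained for every $\mu_1$ with $\mathcal P_q(\mu_0,\mu_1)\neq\emptyset$.*

*(ii) The starting measure satisfies*
$$\sup_{y\in\mathbb R^d}\big(1+|b(y)|^2\big)\|\Sigma(y)\|<\infty.\tag{Q}$$

*When $f=0$, they are also equivalent to:*

*(iii) Every nonempty set $\mathrm{MFP}(\mu_0,\mu_1)$ contains a function of $X_1$.*

*Under (Q), $\mathcal P_q(\mu_0,\mu_1)\ne\emptyset$ if and only if*
$$\mu_1(dy)=r(y)h(y)\,dy\quad\text{with}\quad\int\big(r^q+|\ln r|\big)h\,dy<\infty.\tag{3.2}$$
*If (Q) fails, there is a target with a smooth positive density for which $\mathcal P_q(\mu_0,\mu_1)\ne\emptyset$ and $\zeta^*\notin L^q(\rho)$.*

Condition (3.2) is always necessary for $\Pi_q\ne\emptyset$, by conditional Jensen. In view of Proposition 2.1, two things remain to be proved. Section 3.2 shows that (Q) and (3.2) imply $\pi^*\in\Pi_q$ and $\Phi\in L^1(\mu_0)$. Section 3.3 proves the last assertion of the theorem.

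### 3.2 Existence of the minimum entropy solution

**Lemma 3.2.** *Under (Q), $\int e^{c|x|^4}d\mu_0<\infty$ for some $c>0$. Moreover, for every $\lambda>0$,*
$$\sup_y\ \mathbb E_y\exp\Big(\lambda\big(1+|b(y)|\big)|X_0-b(y)|+\lambda|X_0-b(y)|^2\Big)<\infty.\tag{3.3}$$

*Proof.* Let $F(v):=(1+|v|^2)v$. Since $\|\nabla F(v)\|\le3(1+|v|^2)$, condition (Q) makes $F\circ b$ Lipschitz. Expanding the scalar product gives
$$(F(v)-F(w))\cdot(v-w)\ge\big(1+\tfrac12|v|^2+\tfrac12|w|^2\big)|v-w|^2.$$
The first factor on the right is at least $(1+|v|^2)/2$, and at least $|v-w|^2/4$. Consequently,
$$|b(y+z)-b(y)|\le C\min\Big\{\frac{|z|}{1+|b(y)|^2},\ |z|^{1/3}\Big\}.$$
Insert this in (3.1) and apply Chernoff's bound to each coordinate. We obtain
$$\rho_y\big(|X_0-b(y)|>t\big)\le2d\exp\Big(-c\max\big\{(1+|b(y)|^2)t^2,\ t^4\big\}\Big),$$
which implies (3.3). The first assertion follows by taking $y=0$, because $\mu_0$ is proportional to $e^{|x|^2/2}\rho_0$. ∎

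*Proof of Theorem 3.1: sufficiency.* Assume (Q) and (3.2). By Lemma 3.2 and Hölder's inequality, both marginals integrate $e^{c|x|^2}$ for some $c>0$. The $\rho$-density of $\mu_0\otimes\mu_1$ is at most $r(y)e^{|y-x|^2/2}$, so this coupling has finite entropy. By (F1), $\zeta^*=e^{\Psi(y)-\Phi(x)}$. The marginal constraints read, almost everywhere,
$$e^{\Phi(x)+|x|^2/2}=\int e^{x\cdot y}e^{\Psi(y)}g(y)\,dy,\qquad e^{\Psi(y)}g(y)=\frac{r(y)h(y)}{\int e^{x\cdot y-|x|^2/2-\Phi(x)}\mu_0(dx)}.\tag{3.4}$$
We use the first identity to define $\Phi$ everywhere.

The denominator in (3.4) is at least $ce^{-C|y|}$. Therefore the convex function $u:=\Phi+|\cdot|^2/2$ satisfies
$$u(x)\le C+\ln\int e^{(|x|+C)|y|}\mu_1(dy)\le C(1+|x|^2).$$
A finite convex function with this upper bound has a gradient of at most linear growth. Thus $|\nabla\Phi(x)|\le C(1+|x|)$, as in [9, Proposition 1]. In particular $\Phi\in L^1(\mu_0)$.

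Set $\Theta_y(x):=\Phi(x)-\Phi(b(y))$. The gradient bound and (3.3) give $\sup_y\mathbb E_ye^{q|\Theta_y|}<\infty$. In particular $\mathbb E_ye^{-\Theta_y}$ is bounded above and away from zero. By (3.4),
$$\zeta^*(x,y)=r(y)\,\frac{e^{-\Theta_y(x)}}{\mathbb E_ye^{-\Theta_y}}.$$
Hence $\mathbb E_y[\zeta^*(X_0,y)^q]\le Cr(y)^q$ and $\mathbb E_y|\ln\zeta^*(X_0,y)|\le|\ln r(y)|+C$. Integrating against $h$ gives $\pi^*\in\Pi_q$. ∎

### 3.3 Construction of a target with no minimum entropy solution

We start from an admissible bridge and add very narrow peaks to its target. A competitor can fill a peak at $y$ from sources distributed almost as $\rho_y$. The bridge must instead use sources distributed proportionally to $e^{-\Phi}\rho_y$. When (Q) fails, $\Phi$ can be chosen so that this costs arbitrarily more in $L^q$.

For $0<\varepsilon\le1/(8q)$, call a smooth function $\Psi$ an *$\varepsilon$-test potential* if
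$$\|\nabla^2\Psi\|\le\varepsilon\ \text{ on }\mathbb R^d,\qquad\int e^{4q^2|\nabla\Psi|^2}d\mu_0<\infty.$$
We associate with it the functions $\Phi:=\ln(g*e^\Psi)$ and $\zeta(x,y):=e^{\Psi(y)-\Phi(x)}$.

**Lemma 3.3.** *Let $\Psi$ be an $\varepsilon$-test potential. For each $x_0$, the equation $z=\nabla\Psi(x_0+z)$ has a unique solution, and there is a constant $A(x_0)$ such that*
$$\Phi(x)=A(x_0)+z\cdot(x-x_0)+R(x),\qquad|R(x)|\le\varepsilon|x-x_0|^2+d.\tag{3.5}$$
*Moreover, $\int e^{q|\ln\zeta|}d\rho<\infty$.*

*Proof.* The contraction principle gives $z$, and $|z|\le\frac87|\nabla\Psi(x_0)|$. With $w:=x_0+z$, write
$$\Psi(y)=\Psi(w)+z\cdot(y-w)+S(y),\qquad |S(y)|\le\tfrac\varepsilon2|y-w|^2.$$
A shift of the Gaussian variable yields
$$\Phi(x)=\Psi(w)+z\cdot(x-w)+\tfrac12|z|^2+R(x),\qquad R(x):=\ln\mathbb E\,e^{S(x+z+N)}.$$
Since $|S(x+z+N)|\le\varepsilon|x-x_0|^2+\varepsilon|N|^2$, this proves (3.5). Taking $x=x_0$, we also find
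$$|\ln\zeta(x_0,y)|=\big|z\cdot(y-x_0)-\tfrac12|z|^2+S(y)-R(x_0)\big|\le\frac{|y-x_0|^2}{4q}+3q|z|^2+d.$$
The last assertion follows because $3|z|^2\le4|\nabla\Psi(x_0)|^2$. ∎

In particular,
$$q|\Phi(x)|\le\tfrac18|x|^2+C(1+|x|).\tag{3.6}$$
The functions $I_s(y):=\int e^{-s\Phi(x)}g(y-x)\mu_0(dx)$, $s\in\{1,q\}$, are thus smooth and positive. So is
$$\chi(y):=\frac{\mathbb E_y[e^{-q\Phi}]}{\mathbb E_y[e^{-\Phi}]^q}=\frac{h(y)^{q-1}I_q(y)}{I_1(y)^q}.$$

**Lemma 3.4.** *If $\chi$ is unbounded for some test potential, then there is a target $\mu_1$ with a smooth positive density such that $\Pi_q\ne\emptyset$ and $\zeta^*\notin L^q(\rho)$.*

*Proof.* (i) *Choice of the peaks.* For $n\ge1$, choose $y_n$ with $\chi(y_n)>4^{qn}$. By continuity, $|y_n|\to\infty$. Choose a closed ball $B_n$ with $\rho_{y_n}(B_n)\ge1/2$, and set $\nu_n:=\rho_{y_n}(\cdot\,|B_n)$. Let $\lambda$ be the uniform law on the unit ball.

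Fix a smooth $\varphi\ge0$ supported in the unit ball, with $\int\varphi^q=1$. For $t_n\in(0,1)$ to be chosen, put
$$\varphi_n(y):=c_nt_n^{-d/q}\varphi\Big(\frac{y-y_n}{t_n}\Big),\qquad c_n^q:=2^{-qn}\frac{h(y_n)^{q-1}}{I_1(y_n)^q}.$$
The measure $\sigma_n:=\varphi_n(y)e^{-\Phi(x)}\rho$ has marginals
$$\alpha_n=e^{-\Phi}(g*\varphi_n)\,\mu_0,\qquad\beta_n=\varphi_nI_1\,dy.$$
Denote its mass by $s_n$.

Fix $n$ and let $t_n\to0$. Then $\varphi_n^q\,dy$ concentrates to $c_n^q\delta_{y_n}$, whereas $a_n:=\int\varphi_n\to0$. Therefore $s_n\to0$ and
$$\|\sigma_n\|_q^q=\int\varphi_n^qI_q\,dy\longrightarrow2^{-qn}\chi(y_n)>2^{qn}.$$
Next,
$$\|\nu_n\otimes\beta_n\|_q^q\le\int\varphi_n(y)^qI_1(y)^q\int_{B_n}\Big(\frac{2g(y_n-x)}{h(y_n)}\Big)^qg(y-x)^{1-q}\,\mu_0(dx)\,dy,$$
and the limit of the right side is at most $2^{q(1-n)}$. Finally,
$$g*\varphi_n(x)\le C_na_ne^{-|x|^2/2+C_n|x|},$$
with $C_n$ independent of $t_n$. By (3.6), $e^{-\Phi}(g*\varphi_n)\to0$ uniformly. The $\rho$-density of $\alpha_n\otimes\lambda$ is at most $C_na_ne^{-\Phi(x)+C_n|x|}\mathbf 1_{\{|y|\le1\}}$, so (3.6) also gives $\|\alpha_n\otimes\lambda\|_q\to0$.

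The measure $\nu_n\otimes\lambda$ has compact support and bounded $\rho$-density, and $\zeta$ is continuous and positive. We can thus fix $t_n$ so small that
$$\begin{gathered}\|\sigma_n\|_q\ge2^n,\qquad\|\nu_n\otimes\beta_n\|_q+\|\alpha_n\otimes\lambda\|_q\le2^{2-n},\\ g*\varphi_n\le2^{-n}e^\Phi,\qquad s_n\,\nu_n\otimes\lambda\le2^{-n-2}\zeta\rho.\end{gathered}\tag{3.7}$$

(ii) *The target.* Define $e^{\bar\Psi}:=e^\Psi+\sum_n\varphi_n$, a locally finite sum, and $\bar\Phi:=\ln(g*e^{\bar\Psi})$. By (3.7), the function $\kappa(x):=e^{\Phi(x)-\bar\Phi(x)}$ takes values in $[1/2,1]$. The probability measure
$$\bar\pi:=e^{\bar\Psi(y)-\bar\Phi(x)}\rho=\kappa\zeta\rho+\sum_n\kappa\sigma_n$$
has first marginal $\mu_0$. Let $\mu_1$ be its second marginal, which has a smooth positive density by (3.6). Since $\|\bar\pi\|_q\ge\frac12\|\sigma_n\|_q$ for all $n$, we have $\|\bar\pi\|_q=\infty$.

(iii) *An admissible competitor.* Let $\bar\alpha_n\le\alpha_n$ and $\bar\beta_n\le\beta_n$ be the marginals of $\kappa\sigma_n$, and let $\bar s_n\le s_n$ be its mass. Set
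$$\pi:=\kappa\zeta\rho+\sum_n\big(\nu_n\otimes\bar\beta_n+\bar\alpha_n\otimes\lambda-\bar s_n\,\nu_n\otimes\lambda\big).$$
The $n$-th bracket has marginals $\bar\alpha_n$ and $\bar\beta_n$, so $\pi$ has the same marginals as $\bar\pi$. By (3.7), $\pi\ge\frac14\zeta\rho$ and $\|\pi\|_q\le\|\zeta\rho\|_q+4$. Lemma 3.3 now gives $\pi\in\Pi_q$. By (F1), the factorized coupling $\bar\pi$ is the bridge. ∎

*Proof of Theorem 3.1: necessity.* By Lemma 3.4, it suffices to prove (Q) assuming that $\chi$ is bounded for every test potential.

Given a test potential and a point $y$, apply (3.5) with $x_0=b(y)$, and put $Z:=z\cdot(X_0-b(y))$. Since $\rho_{y+z}=e^Z\rho_y/\mathbb E_ye^Z$,
$$\chi(y+z)=\frac{\mathbb E_y\big[e^{-(q-1)Z-qR}\big]\ \mathbb E_y\big[e^Z\big]^{q-1}}{\mathbb E_y\big[e^{-R}\big]^q}.\tag{3.8}$$
The variable $Z$ is centered, so all its exponential moments are at least $1$. We also have $Z^2\le C_s(e^Z+e^{-sZ})$ for each $s>0$.

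(i) *The covariance is bounded.* Take for $\Psi$ a coordinate function. Then $z$ is the corresponding basis vector and $R=0$. Both factors in the numerator of (3.8) are at least $1$, so both are bounded in $y$. Hence $\mathbb E_yZ^2$ is bounded. It follows that $\|\Sigma\|\le K$ for some $K\ge2$.

By (3.1), $\mathbb E_ye^{v\cdot(X_0-b(y))}\le e^{K|v|^2/2}$. Averaging over $v=N/\sqrt{2K}$ gives
$$\mathbb E_y\,e^{|X_0-b(y)|^2/(4K)}\le2^{d/2}.\tag{3.9}$$

(ii) *A directional bound.* Let $\varepsilon:=1/(4qK)$, and let $\Psi$ be any $\varepsilon$-test potential. By (3.5) and (3.9), $\mathbb E_ye^{q|R|}\le C$ uniformly in $y$. This bounds the denominator of (3.8). By Cauchy–Schwarz it also gives
$$\mathbb E_y\big[e^{-(q-1)Z/2}\big]^2\le C\,\mathbb E_y\big[e^{-(q-1)Z-qR}\big].$$
As in (i), both $\mathbb E_ye^Z$ and $\mathbb E_ye^{-(q-1)Z/2}$ are then bounded. Thus
$$\sup_y\ z\cdot\Sigma(y)z<\infty,\qquad\text{where }z=z(y)\text{ solves }z=\nabla\Psi(b(y)+z).\tag{3.10}$$

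(iii) *Choice of scales.* Suppose that (Q) fails. We claim that there are $\theta>0$, points $y_n$ and numbers $L_n\to\infty$ such that the balls $D_n:=B(b(y_n),2L_n)$ are disjoint and
$$L_n^2\|\Sigma(y_n)\|\to\infty,\qquad\sum_ne^{\theta L_n^2}\mu_0(D_n)<\infty.\tag{3.11}$$

Assume first that $\int e^{\theta|x|^2}d\mu_0<\infty$ for some $\theta>0$. Since $\Sigma$ is bounded and (Q) fails, we can choose $y_n$ with $|b(y_n)|^2\|\Sigma(y_n)\|\to\infty$ and $|b(y_{n+1})|>3|b(y_n)|>0$. Take $L_n:=|b(y_n)|/4$. The balls are disjoint and $|x|\ge2L_n$ on $D_n$, so (3.11) holds.

Assume next that there is no such $\theta$. Then for each $M$ there is a point $y$ with $|b(y)|>M$ and $\|\Sigma(y)\|>1/2$. Indeed, otherwise $\max(|b|,M)$ would be $\frac12$-Lipschitz, and so
$$h(y)=g(y)e^{\Lambda(y)}\le Ce^{-|y|^2/4+C|y|}.$$
Jensen's inequality would give $\int e^{|x|^2/8}d\mu_0\le\int e^{|y|^2/8}h\,dy<\infty$, which we have excluded. Take $L_n:=n$ and $\theta:=1$. Choose $y_n$ with $\|\Sigma(y_n)\|>1/2$ and with $b(y_n)$ so far out that the balls are disjoint and $\mu_0(D_n)\le e^{-2n^2}$. This proves the claim.

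(iv) *Conclusion.* Let $e_n$ be a unit eigenvector for the largest eigenvalue of $\Sigma(y_n)$. Let $\eta_n$ be rotations of one smooth function supported in the unit ball, chosen so that $\nabla\eta_n(0)=e_n$. For $0<\tau<1$, set
$$z_n:=\tau L_ne_n,\qquad\Psi(y):=\tau\sum_nL_n^2\,\eta_n\Big(\frac{y-b(y_n)-z_n}{L_n}\Big).$$
The $n$-th term is supported in $D_n$. We have $\|\nabla^2\Psi\|\le C\tau$ everywhere and $|\nabla\Psi|\le C\tau L_n$ on $D_n$. By (3.11), $\Psi$ is an $\varepsilon$-test potential when $\tau$ is small. However, $\nabla\Psi(b(y_n)+z_n)=z_n$, and
$$z_n\cdot\Sigma(y_n)z_n=\tau^2L_n^2\|\Sigma(y_n)\|\to\infty.$$
This contradicts (3.10). ∎

### 3.4 The quartic threshold

**Corollary 3.5.** *Condition (Q) holds if $\mu_0$ has compact support. It also holds if $\mu_0=e^{-U}dx$ with $U\in C^2$ and $I+\nabla^2U(x)\ge c(1+|x|^2)I$ for some $c>0$. For $\mu_0$ proportional to $e^{-|x|^a}dx$, $a>0$, it holds if and only if $a\ge4$.*

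*Proof.* For compact support, $b$ and $\Sigma$ are bounded.

In the second case, $\rho_y=e^{-W}dx$ with $\nabla^2W=I+\nabla^2U$. The Brascamp–Lieb inequality [3] bounds the variance of $e\cdot X_0$ by $\mathbb E_y[e\cdot(\nabla^2W)^{-1}e]$. Hence
$$\|\Sigma(y)\|\le c^{-1}\mathbb E_y\big[(1+|X_0|^2)^{-1}\big]\le c^{-1}.$$
Since $1+|b|^2\le2(1+|X_0|^2)(1+|X_0-b|^2)$, we get
$$(1+|b|^2)\|\Sigma\|\le2c^{-1}(1+\operatorname{tr}\Sigma)\le2c^{-1}(1+d/c).$$
This covers $a\ge4$. For $a<4$, Lemma 3.2 rules out (Q). ∎

**Remark 3.6.** No rate of decay short of compact support implies (Q). If $\mu_0$ is carried by $\mathbb Z$ and has unbounded support, then $b$ is continuous and unbounded, while $\Sigma(y)\ge1/4$ whenever $b(y)\in\mathbb Z+\frac12$.

**Remark 3.7.** The failure can occur with two Gaussian marginals. Take $d=1$, $\mu_0=\mathcal N(0,4)$ and $\mu_1=\mathcal N(0,3/2)$. A Gaussian integral shows that the law of $(X_0,aX_0+\sqrt v\,N)$, $v>0$, has a density in $L^2(\rho)$ exactly when $8(a-1)^2<2-v$. The choice $(a,v)=(3/5,3/50)$ therefore gives an element of $\Pi_2$. The factorized coupling is $(a,v)=(1/2,1/2)$, and it violates the inequality.

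## 4 Integrability of the bridge under general starting measures

### 4.1 Gluing distant planning problems

The entropy variational inequality, applied to $|y-x|^2/4$, gives for every probability measure $\gamma$
$$\int|y-x|^2d\gamma\le4\mathbf H(\gamma|\rho)+2d.\tag{4.1}$$

For $k\ge1$, let $\mu_0^k$ have compact support $S_k$ and reference measure $\rho^k$. Let $\pi^k\in\Pi(\mu_0^k,\mu_1^k)$ be equivalent to $\rho^k$. Let $w_k>0$ satisfy
$$\sum_k w_k=1,\qquad \sum_k w_k\mathbf H(\pi^k|\rho^k)<\infty.$$
Suppose that the bridge of $(\mu_0^k,\mu_1^k)$ gives mass greater than $e_k$ to an open set $E_k$.

**Lemma 4.1.** *One can translate each problem, together with $E_k$, by a vector $(v_k,v_k)$ so that the $S_k$ are at mutual distance at least $1$ and the bridge $\pi^*$ of $\mu_0:=\sum w_k\mu_0^k$ and $\mu_1:=\sum w_k\mu_1^k$ satisfies*
$$\pi^*\big(E_k\cap(S_k\times\mathbb R^d)\big)>w_ke_k\quad\text{for all }k.$$

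*Proof.* Given numbers $L_k\ge1$, choose the translations successively so that $\operatorname{dist}(S_k,S_j)>2L_k$ for all $j\ne k$. The coupling $\pi:=\sum w_k\pi^k$ has entropy $\sum w_k\mathbf H(\pi^k|\rho^k)$, whatever the translations.

Let $O_k$ be the $L_k$-neighbourhood of $S_k$. For $\gamma\in\{\pi,\pi^*\}$ and every Borel set $A$, (4.1) gives
$$|\gamma(S_k\times A)-\mu_1(A\cap O_k)|\le\gamma(|y-x|\ge L_k)\le C/L_k^2,$$
with $C$ independent of the translations. The probability measure $\gamma_k:=w_k^{-1}\pi^*|_{S_k\times\mathbb R^d}$ is factorized with respect to $\rho^k$ and has first marginal $\mu_0^k$. By the last display, its second marginal is within $2C/(w_kL_k^2)$ of $\mu_1^k$ in total variation.

Translate back by $v_k$. By (F2) and the portmanteau theorem, $\gamma_k(E_k)>e_k$ once this distance is below a threshold depending only on the $k$-th problem. We choose $L_k$ accordingly. ∎

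### 4.2 No improvement in dimension at least two

**Theorem 4.2.** *Let $d\ge2$ and $\varepsilon>0$. Let $G\ge0$ be a Borel function with $G(t)/(t\ln t)\to\infty$ as $t\to\infty$. There are $\mu_0,\mu_1$ with smooth densities and a coupling $\zeta\rho\in\Pi(\mu_0,\mu_1)$ such that*
$$|\ln\zeta|\le\varepsilon\qquad\text{and}\qquad\int G(\zeta^*)\,d\rho=\infty.$$

For $f=0$, the reward $\ln\zeta(X_0,X_1)$ solves the planning problem by (2.1), and it is bounded by $\varepsilon$. With $G(t)=t\ln^2(1+t)$, the bridge lies in no $L^p$ with $p>1$. For this single pair of marginals, (2.2) is then unattained for every $q$.

*Proof.* We place the agents along a long hairpin. The competitor passes a little mass along the whole hairpin, whereas the bridge saves entropy by making long jumps.

(i) *One hairpin.* Let $D\ge4$ and $m\ge1$ be integers, and $n:=mD^2$. In the plane of the first two coordinates, let $x_0,\dots,x_M$ be the lattice points of the polygonal path
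$$(0,-D)\to(3n,-D)\to(3n,D)\to(0,D).$$
Thus $6n\le M\le8n$. Fix a smooth probability density supported in the unit ball, and let $\lambda_j$ be its translate by $x_j$. Set
$$\mu_0:=\frac1M\sum_{j<M}\lambda_j,\qquad\pi:=\rho+\frac\delta M\sum_{j<M}\lambda_j\otimes(\lambda_{j+1}-\lambda_j).$$
The perturbation is carried by $\{|y-x|\le3\}$. We can therefore fix $\delta=\delta(\varepsilon,d)>0$ so that $|\ln(d\pi/d\rho)|\le\varepsilon$ and $\delta\|\lambda_0\|_\infty\le\min_{|v|\le3}g(v)$. The second marginal of $\pi$ telescopes:
$$\mu_1=h+\frac\delta M(\lambda_M-\lambda_0).$$

Another coupling of these marginals is $\rho+\frac\delta M\lambda_0\otimes(\lambda_M-\lambda_0)$. The measure $\rho$ is an equal mixture of $M$ probability measures. This coupling changes only one of them, multiplying it by a density at most $e^{CD^2}$. By joint convexity of the entropy,
$$\mathbf H(\pi^*|\rho)\le CD^2/M\le C/m.\tag{4.2}$$
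Here and in (ii), $C$ depends on neither $D$ nor $m$.

(ii) *The bridge makes long jumps.* Let $E:=\{|y-x|>D/2\}$, so that $\rho(E)\le2^{d/2}e^{-D^2/16}$. Writing $x^{(i)}$ for coordinates, define
$$\vartheta(x):=\operatorname{sgn}(x^{(2)})\,\min\big\{1,(2-x^{(1)}/n)^+\big\}.$$
If $x\in\operatorname{supp}\mu_0$ and $|y-x|\le D/2$, then either $x^{(2)}$ and $y^{(2)}$ have the same sign, or $\vartheta(x)=\vartheta(y)=0$. In both cases $|\vartheta(y)-\vartheta(x)|\le|y-x|/n$. Also $\vartheta=-1$ on $\operatorname{supp}\lambda_0$ and $\vartheta=1$ on $\operatorname{supp}\lambda_M$. Hence
$$\frac{2\delta}M=\int\big(\vartheta(y)-\vartheta(x)\big)(\zeta^*-1)\,d\rho\le\frac1n\int|y-x|\,|\zeta^*-1|\,d\rho+2\pi^*(E)+2\rho(E).$$
Recall that $\int(\sqrt{\zeta^*}-1)^2d\rho\le\mathbf H(\pi^*|\rho)$. By Cauchy–Schwarz, (4.1) and (4.2),
$$\int|y-x|\,|\zeta^*-1|\,d\rho\le\mathbf H(\pi^*|\rho)^{1/2}\Big(2\int|y-x|^2\,d(\pi^*+\rho)\Big)^{1/2}\le\frac C{\sqrt m}.$$
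Fix $m$ so large that $8C/\sqrt m\le\delta/2$, which makes the first term at most $\delta/(2M)$. For large $D$ we also have $2\rho(E)<\delta/(2M)$. There is thus $c_0>0$ such that, for all large $D$,
$$\pi^*(E)>\frac{\delta}{2M}\ge\frac{c_0}{D^2}.$$

(iii) *Gluing.* Apply Lemma 4.1 to hairpins with large parameters $D_k$ and weights $w_k=2^{-k}$. The resulting marginals have smooth densities, and the glued competitor satisfies $|\ln\zeta|\le\varepsilon$. The set $F_k:=\{x\in S_k,\ |y-x|>D_k/2\}$ satisfies
$$\pi^*(F_k)>c_0w_kD_k^{-2},\qquad\rho(F_k)\le2^{d/2}w_ke^{-D_k^2/16}.$$
Put $T_k:=e^{D_k^2/32}$. The part of $F_k$ where $\zeta^*\le T_k$ has $\pi^*$-mass at most $T_k\rho(F_k)$. For large $D_k$, it follows that $\pi^*(\zeta^*>T_k)\ge\frac12c_0w_kD_k^{-2}$. Therefore
$$\int G(\zeta^*)\,d\rho\ge\frac{c_0w_k}{64}\ \inf_{t\ge T_k}\frac{G(t)}{t\ln t}.$$
We choose each $D_k$ so large that the right side exceeds $k$. ∎

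### 4.3 Higher integrability on the line

Let $q':=q/(q-1)$ and $K_q:=q'+(2+\sqrt{q'})^2$.

**Theorem 4.3.** *Let $d=1$ and $1<q<\infty$.*

*(i) For $1<p<1+1/K_q$, there is a constant $C_{p,q}$ such that, for all $\mu_0,\mu_1$ and all $\pi\in\Pi_q(\mu_0,\mu_1)$,*
$$\int(\zeta^*)^p\,d\rho\le C_{p,q}\,\|\pi\|_q.$$

*(ii) There are $\mu_0,\mu_1$ with $\Pi_q\ne\emptyset$ such that $\zeta^*\notin L^p(\rho)$ for every $p>(q+1)/2$.*

Since $K_q\sim2/(q-1)$ as $q\downarrow1$, the two bounds on $p-1$ agree to first order in that limit.

*Proof.* (i) Let $k(x,y):=e^{\Psi(y)-\Phi(x)}g(y-x)$ be the transition density of $\pi^*$. It satisfies
$$k(x,y)\,k(x',y')=e^{-(x'-x)(y-y')}\,k(x,y')\,k(x',y).\tag{4.3}$$
We bound the displacement first, and then $k$. Constants depend only on $q$.

(i-1) Fix $a,t>0$. For $z\in\mathbb R$, set
$$\begin{aligned}A(z)&:=\pi^*(x\le z,\ y>z+a+2t),\\ B(z)&:=\pi^*(x>z+t,\ y\le z+a+t),\\ A_0(z)&:=\pi(x\le z+t,\ y>z+a+t).\end{aligned}$$
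The difference $\gamma(x\le s,\,y>s')-\gamma(x>s,\,y\le s')$ is the same for all couplings $\gamma$. Hence $A\le A_0+B$.

For $(x,y)$ in the set defining $A$ and $(x',y')$ in the set defining $B$, the exponential in (4.3) is at most $e^{-t(x'-x)}$. Integrating (4.3) gives $AB\le e^{-t^2}uv$, where
$$u(z):=\int_{x\le z}e^{-t(z-x)}\mu_0(dx),\qquad v(z):=\int_{x'>z+t}e^{-t(x'-z-t)}\mu_0(dx').$$
Thus $A-A_0\le\min(A,B)\le e^{-t^2/2}\sqrt{uv}$. Both $u$ and $v$ have integral $1/t$, so integration in $z$ yields
$$\int(y-x-a-2t)^+d\pi^*\le\int(y-x-a)^+d\pi+t^{-1}e^{-t^2/2}.$$
By reflection, the same holds with $x-y$ in place of $y-x$. By Hölder's inequality, the integral on the right is at most $C\|\pi\|_qe^{-a^2/(2q')}$. Take $t\ge1$, $a:=\sqrt{q'}\,t$ and $D:=(2+\sqrt{q'})t+1$. Since $\|\pi\|_q\ge1$, we obtain
$$\pi^*(|y-x|>D)\le C\|\pi\|_q\,e^{-t^2/2}.\tag{4.4}$$

(i-2) Partition $\mathbb R$ into intervals $J$ of length $1/D$, with centres $x_J$. Let $k_J$ be the probability density on $W_J:=[x_J-D-1,\,x_J+D+1]$ proportional to $e^{\Psi(y)}g(y-x_J)$. For $x\in J$ and $y\in W_J$, the ratio $g(y-x)/g(y-x_J)$ lies in $[e^{-2},e^2]$. Hence $k(x,y)\le e^4k_J(y)$ on $W_J$, for $\mu_0$-a.e. $x\in J$.

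For $M>0$, let $V:=\bigcup_J\{k_J>e^{-4}M\}$. Each set in this union has Lebesgue measure at most $e^4/M$, and a unit interval meets at most $CD^2$ of the $W_J$. Thus $\int_Vg(y-x)\,dy\le CD^2/M$ for every $x$. By Hölder's inequality,
$$\pi^*(|y-x|\le D,\ k>M)\le\mu_1(V)=\pi(\mathbb R\times V)\le\|\pi\|_q\,(CD^2/M)^{1/q'}.\tag{4.5}$$

(i-3) Take $M:=e^{q't^2/2}$. Outside the events in (4.4) and (4.5), we have $\zeta^*=k/g(y-x)\le CMe^{D^2/2}$. Hence
$$\pi^*\big(\ln\zeta^*>\tfrac12K_qt^2+Ct\big)\le C\|\pi\|_q\,t^2e^{-t^2/2},\qquad t\ge1.$$
If $(p-1)K_q<1$, integrating this tail gives the stated bound on $\int(\zeta^*)^{p-1}d\pi^*=\int(\zeta^*)^pd\rho$.

(ii) For each integer $D\ge2$, let $J:=(D,D+e^{-D^2/2})$ and $J':=(D-1,D)$, with uniform laws $\lambda_J$ and $\lambda_{J'}$. Set
$$\mu_0^D:=\tfrac12(\delta_0+\delta_D),\qquad\pi^D:=\tfrac38\big(\delta_0\otimes\lambda_{J'}+\delta_D\otimes\lambda_J\big)+\tfrac14\rho^D.$$
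Then $\frac14\le d\pi^D/d\rho^D\le Ce^{D^2/2}$. The open set $E_D:=(-1,1)\times J$ satisfies $\rho^D(E_D)\le e^{-D^2}$.

Let $s$ be the mass of $E_D$ under the bridge with the marginals of $\pi^D$. The marginal constraints force this bridge to give mass at least $\frac38-s$ to $\{D\}\times J$, and at least $\frac14-s$ to $\{0\}\times J'$. If $s\le\frac18$, integrating (4.3) over $J\times J'$ with $(x,x')=(0,D)$ gives $s\ge e^{-2D}/32$. In all cases $s>e^{-2D}/64$.

Apply Lemma 4.1 with weights $w_D$ proportional to $D^{-2}e^{-(q-1)D^2/2}$. The glued competitor has density at least $1/4$, and
$$\|\pi\|_q^q\le C\sum_D w_De^{(q-1)D^2/2}<\infty.$$
It therefore belongs to $\Pi_q$. Hölder's inequality on the translated set $\{0\}\times J$ gives
$$\int(\zeta^*)^p\,d\rho\ge w_D\big(e^{-2D}/64\big)^pe^{(p-1)D^2}.$$
The right side tends to infinity with $D$ when $p-1>(q-1)/2$. ∎
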